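\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\Bin}{Bin}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Asymptotic Performance of Product Codes with Growing Distance and Many Decoding Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $r$ rounds of alternating row and column decoding of an $n\times n$ product code over the erasure channel. Both component decoders correct $t$ erasures, where $2\le t\le\alpha n$ and $\alpha<1$ is fixed. For every fixed $\eps>0$ we determine the probability of successful decoding up to an additive $o(1)$, uniformly in $t$, in the erasure probability, and in $r\le n^{1/6-\eps}t^{-1/12}$. The range is essentially optimal: for every such $t$ the formula fails when $r\ge n^{1/6+\eps}t^{-1/12}$. With no restriction on $r$, we locate the transition from success to failure and prove that its relative width is $n^{o(1)}(r^{-3}t^{-1/2}+n^{-1/2}t^{-1/4})$.
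\end{abstract}

\section{Introduction}

A product code consists of the arrays whose rows all lie in one code and whose columns all lie in another. Such codes are used in storage devices and optical links, largely because the component decoders suffice to decode them: one decodes the columns, then the rows, and so on.

Suppose that the array is $n\times n$ and that its entries are erased independently with probability $p$. Each component decoder restores a row or column with at most $t$ erasures, and leaves any other unchanged. We ask for the probability that $r$ rounds restore the whole array.

Schwartz, Siegel, and Vardy \cite{SSV} found the limit of this probability when $r$ and $t$ are both constant, by counting copies of a fixed tree in a random bi-partite graph. For $t=\alpha n$ and constant $p$ they showed that the threshold is $\alpha$, whatever the number of rounds.

Later work has largely stayed in one of these two regimes for $t$. For constant $t$, Justesen and H{\o}holdt \cite{JH} related unlimited decoding to the core threshold of Pittel, Spencer, and Wormald \cite{PSW}. H\"ager et al.\ \cite{HPGB} proved that density evolution gives the limiting fraction of undecoded rows after a constant number of rounds. For the $k$-core of a random graph with $k$ fixed, Janson and Luczak \cite{JL08} showed that the transition has relative width $n^{-1/2}$. Parallel peeling takes $\Theta(\log\log n)$ rounds below the core threshold \cite{JMT}, and Gao and Molloy \cite{GM} and Gao \cite{Gao} bounded the number of rounds close to it. For linear $t$, first-order thresholds of irregular product codes appear in \cite{AEMS}. Constant $n-t$, which we do not treat, is the line percolation of \cite{BBLN}.

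In this work we fix $\alpha<1$ and allow any $2\le t\le\alpha n$. We show that one formula gives the probability of restoring the whole array, up to an additive $o(1)$, whenever $r\le n^{1/6-\eps}t^{-1/12}$. For $t\ge2$ it contains the formula of \cite{SSV}, and it covers the entire gap between the two cases of that paper. We also show that neither exponent in the range of $r$ can be improved, and we find the width of the transition for every $r$, up to a factor $n^{o(1)}$.

Subgraph counting is not available here, since the erasure graph may be dense and a row may be influenced by the whole array. Instead we compare the degrees in the erasure graph with independently thinned ones. This idea comes from the analysis of sparse cores by Janson and Luczak \cite{JL07}, and slowing down a parallel peeling process is also an established device \cite{GM,BBLN}. Our task is to make the comparison at all densities, with an error that does not accumulate over the rounds.

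Section \ref{sec:back} sets up the model and the tools, and Section \ref{sec:rec} studies a deterministic recursion. Sections \ref{sec:small} and \ref{sec:large} treat the decoder for $t=n^{o(1)}$ and for polynomially large $t$. The main results, Theorems \ref{th:main} and \ref{th:width}, follow in Section \ref{sec:main}, and Section \ref{sec:conc} discusses them.

\section{Background}
\label{sec:back}

The erasure pattern is the random bi-partite graph $G=G(n,n,p)$. Its vertices, called {\em lines}, are the rows and the columns, and its edges are the erased positions. A line is {\em heavy} if its current degree exceeds $t$, and {\em light} otherwise. In each round one side is {\em active}, and its light lines are {\em cleared}, that is, their edges are deleted. The sides alternate, and the rows are active in round $r$. We call $G$ {\em decodable} if no edge survives round $r$, and write $P_r(p)$ for the probability of this event. A subgraph of a decodable graph is decodable, so $P_r$ is a decreasing polynomial.

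The following is a binomial form of the density evolution of \cite{JH,HPGB}.

\begin{defn}
For $0\le y\le1$ let
$$F(y)=\Pr[\Bin(n-1,y)\ge t],\qquad T(y)=\Pr[\Bin(n,y)>t],\qquad \mu(y)=n^2yF(y),$$
and define
$$y_0=p,\qquad y_{i+1}=pF(y_i),\qquad \Lambda_r(p)=nT(y_{r-1}).$$
The function $\Lambda_r$ increases strictly from $0$ to $n$. For $0<\lambda<n$, let $p_\lambda$ be the solution of $\Lambda_r(p_\lambda)=\lambda$.
\end{defn}

Throughout, $0<\alpha<1$ is fixed, and $r,t,p$ are arbitrary functions of $n$ with $r\ge1$ and $2\le t\le\alpha n$. Logarithms are natural, and
$$L=\log n,\qquad \omega_0=n^{-1/2}t^{-1/4},\qquad \sigma^2=t(1-t/n),\qquad x(y)=(ny-t)/\sigma .$$
We write $f\lesssim g$ if $f\le n^{o(1)}g$, and $f\approx g$ if also $g\lesssim f$. Hidden factors are deterministic, and uniform over lines, steps, rounds and levels $y$. As usual, $f\sim g$ means $f/g\to1$. An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We freely take union bounds over polynomially many such events.

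By passing to subsequences we may assume that $\log t/\log n$ converges. We speak of the {\em sub-polynomial case} if the limit is $0$, and of the {\em polynomial case} otherwise. In the polynomial case we use the de Moivre--Laplace estimates \cite[Ch.~1]{Bol}. If $ny$ and $k$ are both $t+O(\sqrt{tL})$, and $B$ is $\Bin(n,y)$ or $\Bin(n-1,y)$, then with $x=(ny-k)/\sigma$,
\begin{equation}
\label{eq:normal}
\Pr[B=k]\sim\varphi(x)/\sigma,\qquad \Pr[B\le k]\sim\Phi(-x),\qquad \Pr[B\ge k]\sim\Phi(x).
\end{equation}
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\varphi(x)\le(1+|x|)\Phi(-x)$. Since $x=O(\sqrt L)$, shifting $x$ by $O(L^{-1/2})$ changes these quantities by a bounded factor, and shifting it by $o(L^{-1/2})$ changes them by a factor $1+o(1)$.

\begin{theorem}[Freedman's Inequality, \cite{Fre}]
Let $S_s$ be a martingale with $S_0=0$ and increments of absolute value at most $b$, and let $V_s$ be the sum of the conditional variances of its first $s$ increments. Then for $a,V>0$,
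$$\Pr[\,|S_s|\ge a\text{ and }V_s\le V\text{ for some }s\,]\le2\exp\left(-\frac{a^2}{2V+2ab/3}\right).$$
\end{theorem}

\begin{lemma}
\label{lem:mart}
Let $(\cF_s)_{s\le2n}$ be a filtration.
\begin{itemize}
\item[(a)] If an event holds w.o.p., then w.o.p.\ its conditional probability given $\cF_s$ is at least $1-n^{-20}$ for all $s$.
\item[(b)] Let $\xi_s$ be $\cF_{s+1}$-measurable with $|\xi_s|\le n^3$, and let $b\ge1$ and $V$ be deterministic. Suppose that w.o.p.\ $\max_s|\xi_s|\le b$ and $\sum_sE[\xi_s^2|\cF_s]\le V$. Then w.o.p.\ all partial sums of $\xi_s-E[\xi_s|\cF_s]$ are $O(L^2(b+\sqrt V))$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Markov's inequality and a union bound. For (b), apply Freedman's inequality to the centered versions of $\xi_s\one\{|\xi_s|\le b\}$. By (a), w.o.p.\ the truncation changes each conditional mean by at most $n^{-17}$.
\end{proof}

We now slow the decoder down.

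\begin{defn}
A {\em run} executes rounds $1,\dots,r-1$ in {\em steps}. Each step clears the first line of the active side whose degree is between $1$ and $t$. Let $\cF_s$ be generated by all the initial degrees and by the edges deleted in the first $s$ steps. A run may cut a round short, or halt, by any rule depending only on $\cF_s$.

After $s$ steps, let $d_v(s)$ be the degree of $v$ and $M_s$ the number of edges. If the next step clears $u$, put $\delta_s=d_u(s)/M_s$. Each side has a {\em clock}, which starts at $p$. The step multiplies the clock of the side opposite to $u$ by $1-\delta_s$.
\end{defn}

A run has at most $2n$ steps. The line $u$, the number $\delta_s$, and the next values of the clocks are $\cF_s$-measurable. If $Y_s$ and $Y_s'$ are the two clocks, then
\begin{equation}
\label{eq:edges}
M_s=M_0Y_sY'_s/p^2 .
\end{equation}
We abbreviate $d_v=d_v(s)$. For $v$ on the side opposite to $u$, let $I_v$ indicate that $uv$ is an edge, and let $\pi_v=E[I_v|\cF_s]$. The next lemma uses switchings in the manner of McKay \cite{McK}. For much finer estimates on nearly regular degree sequences, see \cite{LW}.

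\begin{lemma}
\label{lem:switch}
Condition on $\cF_s$. Let $\Delta$ be the largest current degree and $\eta=\Delta^2/M_s$.
\begin{itemize}
\item[(a)] A given edge is present with probability at most $8\eta$, even conditionally on the presence of one or two other given edges.
\item[(b)] Let $v\ne v'$ be opposite to $u$, and let $k$ be the number of lines adjacent to exactly one of them. For every $k_0\ge1$,
$$|\pi_vd_{v'}-\pi_{v'}d_v|=|d_v-d_{v'}|\cdot O\big(\eta^2(1+\Delta/k_0)+n\Pr[0<k<k_0]\big).$$
\end{itemize}
\end{lemma}
\begin{proof}
Every deleted edge has an end which is now isolated. So any graph with the current degrees, together with the deleted edges, is an initial graph producing the same history, and these initial graphs are equally likely. Hence the current graph is uniform given its degrees.

For (a) we may assume $\eta<1/8$. Take a graph containing the given edge $ab$. At least $M_s-2\Delta^2-2\ge M_s/2$ edges $a'b'$, other than those conditioned on, are such that $ab'$ and $a'b$ are absent. Replace $ab,a'b'$ by $ab',a'b$. Each resulting graph arises in at most $\Delta^2$ ways, so the probability is at most $2\eta$.

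For (b), let $D$ be the set of the $k$ lines, and let $c$ be the number of common neighbors of $v$ and $v'$. Given $D$ and the common neighbors, the neighbors of $v$ in $D$ form a uniform $(d_v-c)$-subset of $D$. Thus $\pi_v=E[I_vI_{v'}]+E[\one\{u\in D\}(d_v-c)/k]$, and likewise for $v'$. Therefore
$$\pi_vd_{v'}-\pi_{v'}d_v=(d_{v'}-d_v)\big(E[I_vI_{v'}]-E[\one\{u\in D\}\,c/k]\big).$$
By (a), $E[I_vI_{v'}]=O(\eta^2)$. Also by (a), a line $w$ is a common neighbor while $u\in D$ with probability $O(\eta^2)\Pr[vw\text{ is an edge}]$. Summing over $w$ gives $E[\one\{u\in D\}c]=O(\Delta\eta^2)$, and the claim follows.
\end{proof}

We use part (b) through the identity
\begin{equation}
\label{eq:sum}
\pi_v-d_v\delta_s=\frac1{M_s}\sum_{v'}(\pi_vd_{v'}-\pi_{v'}d_v),
\end{equation}
in which the terms involving an isolated line vanish.

\begin{defn}
Let $h_\rho(d)=E[B\one\{B>t\}]$, where $B$ is $\Bin(d,\rho)$. Fix a side, with clock $Y_s$, and a level $n^{-2}\le y\le p$. As long as $Y_s\ge y$, let
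$$Z_s(y)=\sum_v h_{y/Y_s}(d_v(s)),$$
where the sum is over the lines of that side.
\end{defn}

Thus $Z_s(Y_s)$ is the number of edges at the heavy lines of the side, and $Z_0(y)$ is a sum of $n$ independent terms with total mean $\mu(y)$. Both $Z_s$ and $\mu$ are $n^5$-Lipschitz in $y$. By a grid of mesh $n^{-10}$, a bound on $|Z_s(y)-\mu(y)|$ which holds w.o.p.\ for each level in an interval therefore holds for all of them at once, up to $o(1)$.

Since $h_\rho(d)=0$ for $d\le t$, clearing a line of the chosen side does not change $Z_s(y)$. Call a step {\em relevant} if it clears a line of the other side and $Y_{s+1}\ge y$. For such a step put $h=h_{y/Y_{s+1}}$ and $\nabla h(d)=h(d)-h(d-1)$, with $\nabla h(0)=0$. Let the $B_v$ be independent $\Bin(d_v,\delta_s)$ variables. Two successive thinnings form a thinning, so
\begin{equation}
\label{eq:step}
Z_s=\sum_vE\,h(d_v-B_v),\qquad Z_{s+1}=\sum_vh(d_v)-\xi_s,\qquad \xi_s=\sum_vI_v\nabla h(d_v).
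\end{equation}
Expanding $h(d_v-B_v)$ to second order bounds the drift:
\begin{equation}
\label{eq:drift}
\big|E[Z_{s+1}|\cF_s]-Z_s\big|\le\sum_v|\pi_v-d_v\delta_s|\,\nabla h(d_v)+\sum_vE\Big[\binom{B_v}2\max_{0\le j\le B_v-2}|\nabla^2h(d_v-j)|\Big].
\end{equation}

Finally, we relate the clocks to the rounds. Let $C_0=p$, and let $C_i$ be the clock of the inactive side at the end of round $i$. Thus $C_{r-1}$ is the final row clock. Let $H$ be the number of edges at the heavy lines of the active side at the start of round $i+1$. Completing this round leaves exactly $H$ edges, so by \eqref{eq:edges} it would bring the clock of the inactive side to
\begin{equation}
\label{eq:next}
\widehat C_{i+1}=pF(C_i)\cdot\frac{H}{\mu(C_i)}\cdot\frac{n^2p}{M_0}.
\end{equation}

\begin{lemma}
\label{lem:cap}
Given {\em caps} $a_1,\dots,a_{r-1}$, consider the run which ends round $i$ as soon as the clock of the inactive side is at most $a_i$.
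\begin{itemize}
\item[(a)] If $\widehat C_i\le a_i$, then $C_i\le a_i$. If $\widehat C_i>a_i$, then round $i$ is completed and $C_i=\widehat C_i$.
\item[(b)] If no row is heavy at the end of the run, then $G$ is decodable. The converse holds if all the rounds were completed.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because clocks only decrease. By induction on the rounds, the graph left by the run contains the graph left by the decoder, with equality if all the rounds were completed. This gives (b).
\end{proof}

\section{The Deterministic Recursion}
\label{sec:rec}

In this section $\lambda$ lies in a fixed compact subset of $(0,\infty)$. From now on $y_0>y_1>\cdots$ denotes the sequence belonging to $p_\lambda$. We put $z=y_{r-1}$, so that $T(z)=\lambda/n$.

Let $\psi(\tau)=\log F(e^\tau)$ and $\beta=\psi'$. Put $y=e^\tau$, and let $B$ be $\Bin(n-1,y)$. Differentiation gives
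\begin{equation}
\label{eq:beta}
\beta=t\Pr[B=t\,|\,B\ge t]=\frac{E[B\,|\,B\ge t]-(n-1)y}{1-y},\qquad
\beta'=-\frac{\beta}{1-y}\,E[B-t\,|\,B\ge t].
\end{equation}
Hence $\psi$ is concave, $0<\beta\le t$, and $\log\mu(e^\tau)$ has slope between $1$ and $t+1$. Replacing $(n,t)$ by $(n+1,t+1)$ shows that $\log T(e^\tau)$ is concave too.

\begin{lemma}
\label{lem:orbit}
The following hold, where the statements about $y_{r-2}$ assume $r\ge2$.
\begin{itemize}
\item[(a)] $ny=t+O(\sqrt{tL}+L)$ for all $y\in[z,p_\lambda]$.
\item[(b)] In the sub-polynomial case, $nz\gtrsim n^{-1/3}$, $\mu(z)\lesssim1$, and $\mu(y_{r-2})\gtrsim n^{1/2}$. For fixed $\eps>0$, only $O(1)$ indices $i\le r-1$ have $\mu(y_i)<n^{1-\eps}$.
\item[(c)] In the polynomial case, $x(z)\sim-\sqrt{2L}$ and $1-F(y_{r-2})=O(\sqrt{L/t})$.
\item[(d)] $t^{-1/2}\lesssim\log(y_{r-2}/z)\le\log(p_\lambda/z)\lesssim t^{-1/2}$.
\end{itemize}
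\end{lemma}
\begin{proof}
If $p_\lambda F(\bar y)\ge\bar y$, then all the $y_i$ are at least $\bar y$. Therefore
\begin{equation}
\label{eq:barrier}
p_\lambda<\bar y/F(\bar y)\qquad\text{whenever }z<\bar y\le1 .
\end{equation}
Take $n\bar y=t+K(\sqrt{tL}+L)$ with $K$ a large constant. The Chernoff bound gives $F(\bar y),T(\bar y)\ge1-1/n$, and hence the upper bound in (a). It also gives $T(y)\le n^{-2}$ when $ny\le t-K(\sqrt{tL}+L)$, and hence the lower bound.

For (b) put $\nu_i=ny_i$, so that $\nu_0\lesssim1$. From $\lambda/n=T(z)\le\nu_{r-1}^{t+1}$ we get $\nu_{r-1}\gtrsim n^{-1/3}$. Conditioning on the position of the $(t+1)$st success gives $\mu(z)\le n(t+1+nz)T(z)\lesssim1$. Since $t\ge2$,
$$\nu_{i+1}\le\nu_0\nu_i^2,\qquad\text{and}\qquad\mu(y_i)=n\nu_i\nu_{i+1}/\nu_0 .$$
Thus $\nu_{r-2}\gtrsim n^{-1/6}$ and $\mu(y_{r-2})\gtrsim n^{1/2}$. If $\mu(y_i)<n^{1-\eps}$, then $\nu_{i+1}^2\le\nu_0n^{-\eps}$, so $\nu_{i+1}\le n^{-\eps/3}$. From then on $\nu_{j+1}\le\nu_j^{3/2}$, and so $r-1-i=O(1)$.

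Part (c) follows from (a), \eqref{eq:normal}, and $F(y_{r-2})=z/p_\lambda$. The upper bound in (d) follows from (a) and (b). For the lower bound, in the sub-polynomial case $\mu(y_{r-2})/\mu(z)\ge e$, so $\log(y_{r-2}/z)\ge1/(t+1)$. In the polynomial case (c) gives $x(y_{r-2})\ge0$ and $x(z)\le-1$.
\end{proof}

The next lemma measures the steepness of $\Lambda_r$. The factor $r^3$ reflects the slow passage of the recursion through a bottleneck, a phenomenon known for constant $t$ \cite{JMT,Gao}.

\begin{lemma}
\label{lem:slope}
At $p=p_\lambda$ we have $\dfrac{d\log\Lambda_r}{d\log p}\approx r^3\sqrt t$. Consequently, for fixed $0<\lambda<\lambda'$,
\begin{equation}
\label{eq:spacing}
\log(p_{\lambda'}/p_\lambda)\approx r^{-3}t^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The slope of $\log T(e^\tau)$ at $\log z$ equals $(t+1)\Pr[\Bin(n,z)=t+1]/T(z)$. This is $\lesssim\sqrt t$, trivially in the sub-polynomial case and by \eqref{eq:normal} otherwise. By concavity the slope is at least $\log(T(\bar y)/T(z))/\log(\bar y/z)\gtrsim\sqrt t$, with $\bar y$ as in the previous proof. This settles $r=1$.

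Let $r\ge2$, $\tau_i=\log y_i$, and $\beta_i=\beta(\tau_i)$. It remains to show that
$$D:=\frac{d\tau_{r-1}}{d\log p}=\sum_{j=0}^{r-1}\prod_{i=j}^{r-2}\beta_i\approx r^3 .$$
Put $g(\tau)=\tau-\psi(\tau)-\log p_\lambda$, $g_i=g(\tau_i)=\tau_i-\tau_{i+1}$, and $S=\sum_{j=0}^{r-2}1/g_j$. Concavity of $\psi$ gives $\beta_i\le g_{i+1}/g_i\le\beta_{i+1}$, so
$$g_{r-2}S\le D\le1+\beta_{r-2}\,g_{r-2}S .$$
By Lemma \ref{lem:orbit}(d), $g_{r-2}\approx t^{-1/2}$, and $g_j\lesssim t^{-1/2}$ for all $j\le r-2$. On $J=[\tau_{r-2},\tau_0]$ we have $g>0$ by \eqref{eq:barrier}. We claim that, on $J$,
\begin{itemize}
\item[(i)] $\beta\lesssim\sqrt t\,(1-F)/F$ and $\beta\lesssim1$;
\item[(ii)] $0\le g''\le K$, where $K\lesssim\sqrt t$;
\item[(iii)] $g''\ge k$ wherever $|g'|\le1/2$, where $k\gtrsim\sqrt t$.
\end{itemize}
In the sub-polynomial case, (i) follows from $t\Pr[B=t]\le\frac{ny}{1-y}\Pr[B=t-1]$ and $\beta\le t$. In the polynomial case it follows from \eqref{eq:normal} and Lemma \ref{lem:orbit}(c). For (ii), use $g''=-\beta'$ and $E[B-t|B\ge t]=(1-y)\beta+(n-1)y-t\lesssim\sqrt t$. In (iii) we have $1/2\le\beta\le3/2$, so $E[B-t|B\ge t]\ge1-\beta/t\ge1/4$. This suffices in the sub-polynomial case. In the polynomial case $x(y)\ge0$, so the same expectation is $\Omega(\sqrt t)$. In view of (i), it is now enough to prove $S\approx r^3\sqrt t$.

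For the upper bound, let $g$ attain its minimum $g_*$ on $J$ at $\tau_*$. We show that $g_*\gtrsim r^{-2}t^{-1/2}$. This is clear if $\tau_*=\tau_{r-2}$. If $\tau_*=\tau_0>\tau_{r-2}$, then $\beta_0\ge1$, and (i) gives $g_*=\log(1/F(y_0))\gtrsim t^{-1/2}$. Otherwise $g'(\tau_*)=0$, and with $A=\sqrt{2g_*/K}$ we have $g\le2g_*$ on $J\cap[\tau_*-A,\tau_*]$. If this set contains $\tau_{r-2}$, then $g_*\ge g_{r-2}/2$. If not, iterate the increasing map $\tau\mapsto\tau-g(\tau)$ from $\tau_*\le\tau_0$. Within $r-2$ iterations we reach a point not above $\tau_{r-2}$, so $A\le2rg_*$, that is, $g_*\ge1/(2Kr^2)$. In all cases $S\le r/g_*\lesssim r^3\sqrt t$.

For the lower bound, let $b>0$ and $\theta=\min(1/2,\sqrt{bk})$, and consider the interval $\{\tau\in J:g(\tau)\le b\}$. By (iii), its part with $|g'|\le\theta$ has length at most $2\theta/k$. Since $g$ is positive and convex, the rest has length at most $2b/\theta$. The points $\tau_j$ with $j\le r-2$ and $b/2<g_j\le b$ lie in this interval and are more than $b/2$ apart. Their number is therefore $O(1+(bk)^{-1/2})$. As such points exist only for $b\lesssim t^{-1/2}$, their number is $\lesssim(b\sqrt t)^{-1/2}$. Summing over dyadic scales, the number of $j\le r-2$ with $g_j>b$ obeys the same bound. Hence, for some $b\lesssim r^{-2}t^{-1/2}$, at least half of $g_0,\dots,g_{r-2}$ are at most $b$. This gives $S\gtrsim r^3\sqrt t$.
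\end{proof}

\section{The Sub-Polynomial Error Correction Case}
\label{sec:small}

In this section $t=n^{o(1)}$, so powers of $t$ are absorbed by $\lesssim$. We first control the number of edges at heavy lines, and then the probability that no heavy row remains.

\begin{lemma}
\label{lem:smallZ}
Suppose that $np\lesssim1$, and consider a run in which w.o.p.\ $M_s\gtrsim n^{1/2}$ throughout. Then w.o.p., for both sides, all $s$, and all $n^{-2}\le y\le Y_s$,
$$|Z_s(y)-\mu(y)|\lesssim1+\sqrt{\mu(y)} .$$
\end{lemma}
\begin{proof}
Fix the side and $y$. W.o.p.\ all degrees are $\lesssim1$. A side has at most $M_s$ non-isolated lines, so Lemma \ref{lem:switch} with $k_0=1$ and \eqref{eq:sum} give
\begin{equation}
\label{eq:smallpi}
\pi_v\lesssim M_s^{-1},\qquad E[I_vI_{v'}|\cF_s]\lesssim M_s^{-2}\quad(v\ne v'),\qquad|\pi_v-d_v\delta_s|\lesssim M_s^{-2}.
\end{equation}
Consider a relevant step. We have $0\le\nabla h(d)\le h(d)\le d$. Since $\Pr[B_v=0]\ge1/2$, equation \eqref{eq:step} gives $\sum_vh(d_v)\le2Z_s$. Hence the drift \eqref{eq:drift} is $\lesssim1/M_s$, while $\xi_s\lesssim1$ and $E[\xi_s^2|\cF_s]\lesssim Z_s/M_s$. The $M_s$ are distinct integers, so $\sum_s1/M_s=O(L)$.

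Lemma \ref{lem:mart}, applied to the independent terms of $Z_0$, gives $|Z_0-\mu(y)|\lesssim1+\sqrt{\mu(y)}$. Now let $U\ge\mu(y)$, and stop when $Z_s$ first exceeds $U$. By Lemma \ref{lem:mart} there is $1\le K\lesssim1$, independent of $U$, such that w.o.p.\ $|Z_s-\mu(y)|\le K(1+\sqrt U)$ up to and including that time. For $U=2\mu(y)+25K^2$ this forces $Z_s<U$. So w.o.p.\ we never stop, and the bound follows.
\end{proof}

\begin{lemma}
\label{lem:product}
In the setting of Lemma \ref{lem:smallZ}, let $n^{-2}\le y\le p$ satisfy $\mu(y)\lesssim1$, and suppose that w.o.p.\ the row clock $Y_s$ never drops below $y$. Let
$$\Pi_s=\prod_{\text{rows }v}\Pr[\Bin(d_v(s),y/Y_s)\le t],$$
frozen if the clock is about to drop below $y$. Then the final value of $\Pi_s$ has expectation $(1-T(y))^n+o(1)$.
\end{lemma}
\begin{proof}
The initial row degrees are independent, so $E\Pi_0=(1-T(y))^n$. Only relevant steps change $\Pi_s$. For such a step let $q(d)=\Pr[\Bin(d,y/Y_{s+1})>t]$ and $q_v=q(d_v)$. W.o.p.\ $\sum_vq_v\le2Z_s(y)\lesssim1$.

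Consider $\prod_v(1-q_v+\gamma_v)$, where $\gamma_v=q_v-q(d_v-J_v)$. For $J_v=I_v$ this is $\Pi_{s+1}$, and for $J_v=B_v$ its conditional mean is $\Pi_s$. In both cases $0\le\gamma_v\le q_v\one\{J_v>0\}$. Expand the product, and group the terms with two or more factors $\gamma$ by the first two of them. This gives
$$0\le\prod_v(1-q_v+\gamma_v)-\prod_v(1-q_v)-\sum_v\gamma_v\prod_{w\ne v}(1-q_w)\le\sum_{v<w}\gamma_v\gamma_w .$$
By \eqref{eq:smallpi}, the two conditional means of $\gamma_v$ differ by $\lesssim q_vM_s^{-2}$, and both conditional means of $\gamma_v\gamma_w$ are $\lesssim q_vq_wM_s^{-2}$. So w.o.p.\ $|E[\Pi_{s+1}|\cF_s]-\Pi_s|\lesssim M_s^{-2}$, and $\sum_sM_s^{-2}\lesssim n^{-1/2}$. The exceptional event contributes $o(1)$, since $0\le\Pi_s\le1$ and there are at most $2n$ steps.
\end{proof}

\begin{theorem}
\label{th:small}
Fix $\lambda>0$ and $0<\eps<1/10$, and let $\omega=n^\eps\omega_0$. In the sub-polynomial case, for any $r\ge1$,
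\begin{equation}
\label{eq:goal}
P_r(p_\lambda e^{-\omega})\ge e^{-\lambda}-o(1),\qquad P_r(p_\lambda e^{\omega})\le e^{-\lambda}+o(1).
\end{equation}
\end{theorem}
\begin{proof}
Since $P_1(p_\lambda)=(1-\lambda/n)^n$, we may assume $r\ge2$. Let $j$ be the first index with $\mu(y_j)<n^{1-\eps}$. By Lemma \ref{lem:orbit}(b), $0\le r-1-j=O(1)$. Put $\kappa_i=0$ for $i\le j$, and $\kappa_i=(t+1)^{i-j}n^{-1/5}$ for $j<i\le r-1$. Then $\kappa_i\lesssim n^{-1/5}$. We use the run of Lemma \ref{lem:cap} with
$$p=p_\lambda e^{\mp\omega},\qquad a_i=y_ie^{\pm\kappa_i}\quad(0\le i\le r-1),$$
taking the upper signs for the first inequality and the lower signs for the second. W.o.p.\ $M_0=n^2p+O(L\sqrt{n^2p})$.

We first check, by induction over the steps, that $M_s\gtrsim n^{1/2}$ and $C_i\ge(1-n^{-1/6})y_i$. Both clocks start above $(1-\omega)y_0$. While the row clock is at least $z/2$ and the column clock is at least $y_{r-2}/2$, equation \eqref{eq:edges} gives $M_s\gtrsim\mu(y_{r-2})\gtrsim n^{1/2}$. A clock moves in round $i$ only from a value above $a_i$, and by a factor at least $1-t/M_s$. The column clock moves only in rounds $i\le r-2$. Since the $y_i$ decrease, this completes the induction.

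In particular $\mu(C_i)\ge\mu(y_i)/2$. Also $n^2p\ge\mu(C_i)$. By \eqref{eq:next} and Lemma \ref{lem:smallZ}, w.o.p.\ for all $i\le r-2$,
$$\widehat C_{i+1}=pF(C_i)e^{\epsilon_i},\qquad|\epsilon_i|\lesssim\mu(y_i)^{-1/2}.$$
For $i<j$ we get $|\epsilon_i|<\omega$. For $i\ge j$ we get $|\epsilon_i|\lesssim n^{-1/4}$, and so $t\kappa_i+|\epsilon_i|<\kappa_{i+1}$. Recall that $p_\lambda F(y_i)=y_{i+1}$ and $0<\psi'\le t$. It follows that with the upper signs $C_i\le a_i$ implies $\widehat C_{i+1}\le a_{i+1}$, and with the lower signs $C_i\ge a_i$ implies $\widehat C_{i+1}>a_{i+1}$. By Lemma \ref{lem:cap}(a) and induction, w.o.p.\ $C_{r-1}\le a_{r-1}$ in the first case, and all the rounds are completed in the second.

Apply Lemma \ref{lem:product} with $y=(1-n^{-1/6})z$. The slope of $\log T(e^\tau)$ is at most $t+1$, so $T(y)\sim\lambda/n$, and the final value $\Pi$ has mean $e^{-\lambda}+o(1)$. If no row is heavy at the end, then $\Pi=1$. With the lower signs this gives $P_r(p)\le E\Pi+o(1)$, by Lemma \ref{lem:cap}(b). With the upper signs, a heavy row $v$ forces $\Pi\le d_v(1-y/C_{r-1})$, which w.o.p.\ is $\lesssim n^{-1/6}$. Hence $P_r(p)\ge E\Pi-o(1)$.
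\end{proof}

\section{The Polynomial Error Correction Case}
\label{sec:large}

We now assume that $t$ is at least a fixed positive power of $n$, and that $np=t+O(\sqrt{tL})$. The graph may be dense, but the outcome is decided while only a small fraction of the lines has been cleared. Every run in this section is halted as soon as a clock drops below $p(1-L/\sqrt t)$.

\begin{lemma}
\label{lem:path}
W.o.p.\ such a run has $O(nL/\sqrt t)$ steps, and at each of them $\delta_s=\Theta(1/n)$ and $|\pi_v-d_v\delta_s|\lesssim p^2/\sqrt t$. Moreover, at all times, including after the last step, every uncleared line $v$ satisfies
\begin{equation}
\label{eq:path}
|d_v(s)-d_v(0)Y_s/p|\le t^{1/4}L^3,
\end{equation}
where $Y_s$ is the clock of its side.
\end{lemma}
\begin{proof}
By the Chernoff bound, w.o.p.\ all initial degrees are $t+O(\sqrt t\,L^{2/3})$, and any two lines have at most $(1+\alpha)t/2$ common neighbors. Before the halt $M_s\ge(1-2L/\sqrt t)M_0$, so $M_s=\Theta(nt)$, and $\eta=O(p)$ in Lemma \ref{lem:switch}. Thus $\pi_v=O(p)$. By Lemma \ref{lem:mart}, an uncleared line loses $O(\sqrt t\,L^2)$ edges in the first $nL^2/\sqrt t$ steps. Each of these steps therefore deletes at least $t/2$ edges. Only $O(n\sqrt t\,L)$ edges are deleted in all, so there are $O(nL/\sqrt t)$ steps, and $\delta_s=\Theta(1/n)$.

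Two uncleared lines on the same side now have $|d_v-d_{v'}|\lesssim\sqrt t$, and at least $k_0=(1-\alpha)t/2$ lines are adjacent to exactly one of them. Lemmas \ref{lem:mart}(a) and \ref{lem:switch}(b) give $|\pi_vd_{v'}-\pi_{v'}d_v|\lesssim\sqrt t\,p^2$. The bound on $\pi_v-d_v\delta_s$ follows from \eqref{eq:sum}.

Until $v$ is cleared, $d_v(s)p/Y_s$ changes only when an opposite line is cleared, and then by $(p/Y_{s+1})(d_v\delta_s-I_v)$. These increments are $O(1)$. Their conditional means have absolute values summing to $\lesssim np^2/t\lesssim1$, and their conditional second moments sum to $O(\sqrt t\,L)$. Lemma \ref{lem:mart} gives \eqref{eq:path}.
\end{proof}

The estimate \eqref{eq:path} is too crude to count the heavy lines directly. It does show that few lines can contribute to the main error terms in \eqref{eq:drift}.

\begin{lemma}
\label{lem:largeZ}
Let $t/n\le y^-\le p$ satisfy $1-F(y^-)\lesssim t^{-1/2}$. Then w.o.p., for both sides, all $s$, and all $y^-\le y\le Y_s$,
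$$|Z_s(y)-\mu(y)|\lesssim n^{1/2}t^{3/4}\approx\omega_0\,\mu(y).$$
\end{lemma}
\begin{proof}
Fix the side and $y$. Write $h_{y/p}(d)=dy/p-\ell(d)$. Then $0\le\ell\le t$ and $E\,\ell(d_v(0))=ny(1-F(y))\lesssim\sqrt t$. So each term of $Z_0$ has variance $\lesssim t^{3/2}$, and Lemma \ref{lem:mart} gives the claim for $s=0$.

For a relevant step put $\rho=y/Y_{s+1}$ and $w_s^2=1+t(1-\rho)$, so that $w_s^2=O(\sqrt t\,L)$. If $j$ further relevant steps follow, then $1-\rho=\Omega(j/n)$ by Lemma \ref{lem:path}. Hence
\begin{equation}
\label{eq:widths}
\sum_sw_s^{-2}=O(L/p).
\end{equation}
With $b_d(k)=\Pr[\Bin(d,\rho)=k]$, conditioning on the last one or two trials gives
$$\nabla h(d)=\rho\big(\Pr[\Bin(d-1,\rho)\ge t]+t\,b_{d-1}(t)\big),\qquad
\nabla^2h(d)=\rho^2\big((t+1)b_{d-2}(t-1)-t\,b_{d-2}(t)\big).$$
By Fourier inversion, a binomial law of variance $V$ has point masses $O((1+V)^{-1/2})$, and consecutive point masses differ by $O((1+V)^{-1})$. For $d=\Theta(t)$ we conclude that
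\begin{equation}
\label{eq:diffs}
\nabla h(d)\le1+O(t/w_s),\qquad|\nabla^2h(d)|=O(t/w_s^2).
\end{equation}

Let $R=t^{1/4}L^4$, and let $\cA$ be the set of lines of the side with $|d_v(0)y/p-t|\le R$. An initial degree $k$ in this range has $k-np=t-ny+O(R)$. By \eqref{eq:normal} its probability is $O(\varphi(x(y))/\sigma)\lesssim(1-F(y))/\sqrt t\lesssim1/t$. Thus $\Pr[v\in\cA]\lesssim t^{-3/4}$. Given that $v\in\cA$, it is adjacent in $G$ to a specified line with probability $O(p)$. The lines of one side are independent, so w.o.p.\ $|\cA|\lesssim nt^{-3/4}$, and every opposite line has $\lesssim t^{1/4}$ neighbors in $\cA$.

If $v\notin\cA$ is uncleared, then \eqref{eq:path} gives $|d\rho-t|\ge R/2$ whenever $|d-d_v|\le L^2+2$. The variance of $\Bin(d,\rho)$ is $O(\sqrt t\,L)$. By Freedman's inequality, $\nabla h(d_v)\le2$, and $|\nabla^2h(d)|\le n^{-10}$ for $|d-d_v|\le L^2$. Also, $EB_v=O(p)$, so $E\binom{B_v}2=O(p^2)$, and the events $B_v>L^2$ contribute at most $n^{-10}$ to \eqref{eq:drift}.

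Using \eqref{eq:diffs} for the lines in $\cA$, the drift of a relevant step is therefore
$$\lesssim\frac{p^2}{\sqrt t}\Big(n+\frac{|\cA|\,t}{w_s}\Big)+\frac{p^2|\cA|\,t}{w_s^2}\lesssim\frac{np^2}{\sqrt t}+\frac{np^2t^{1/4}}{w_s^2}.$$
By Lemma \ref{lem:path} and \eqref{eq:widths}, the total drift is $\lesssim t+t^{5/4}\lesssim n^{1/2}t^{3/4}$.

Similarly, w.o.p.\ $\xi_s\lesssim t+t^{5/4}/w_s$. This bound is $\cF_s$-measurable, so Lemma \ref{lem:mart}(a) gives
$$\sum_sE[\xi_s^2|\cF_s]\lesssim t^2\frac n{\sqrt t}+\frac{t^{5/2}}p\lesssim nt^{3/2}.$$
Lemma \ref{lem:mart}(b), with $b\lesssim t^{5/4}$, finishes the proof.
\end{proof}

\begin{theorem}
\label{th:large}
With $\lambda$, $\eps$ and $\omega$ as in Theorem \ref{th:small}, the inequalities \eqref{eq:goal} also hold in the polynomial case, for any $r\ge1$.
\end{theorem}
\begin{proof}
Again let $r\ge2$. Take $p=p_\lambda e^{\mp\omega}$ and the caps $a_i=y_i$. Note that $1/n=o(\omega)$ and $\omega\sqrt t\le n^{-1/4+\eps}$. By Lemma \ref{lem:orbit}(a), $np=t+O(\sqrt{tL})$ and $z/p=1-O(\sqrt{L/t})$. A step moves a clock by a factor $1-O(1/n)$, so w.o.p.\ $C_i\ge y_ie^{-2\omega}$ for all $i$, and the run is never halted.

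By Lemma \ref{lem:orbit}(c) and \eqref{eq:normal}, we may apply Lemma \ref{lem:largeZ} with $y^-=y_{r-2}e^{-2\omega}$. W.o.p.\ $M_0/(n^2p)=1+O(L/\sqrt{nt})$. Hence \eqref{eq:next} gives, for all $i\le r-2$,
$$\widehat C_{i+1}=pF(C_i)e^{\epsilon_i},\qquad|\epsilon_i|\lesssim\omega_0,$$
and in particular $|\epsilon_i|<\omega$. By Lemma \ref{lem:cap}(a) and induction, w.o.p.\ $C_{r-1}\le z$ when $p=p_\lambda e^{-\omega}$. When $p=p_\lambda e^{\omega}$, w.o.p.\ all the rounds are completed and $C_{r-1}>z$.

Let $k^\pm=(t\pm2t^{1/4}L^3)p/z$, and apply \eqref{eq:path}. In the first case, if all the initial row degrees are at most $k^-$, then no row is heavy at the end, and $G$ is decodable. In the second case, a row of initial degree above $k^+$ stays heavy throughout, and $G$ is not decodable. Finally, $k^\pm-np=t-nz+O(t^{1/4}L^3)$, so \eqref{eq:normal} gives
$$\Pr[\Bin(n,p)>k^\pm]\sim T(z)=\lambda/n .$$
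The initial row degrees are independent, and \eqref{eq:goal} follows.
\end{proof}

To bound the width of the transition from below, we also need to know which edges can affect the outcome. Define $\theta=O(\sqrt L)$ by $\Phi(-\theta)=L^2/\sqrt t$. Call a line {\em typical} if $|d_v(0)-np|\le\theta\sigma$.

\begin{lemma}
\label{lem:typical}
W.o.p.\ the following holds. If $G$ is decodable and $e\notin G$ joins two typical lines, then $G+e$ is decodable.
\end{lemma}
\begin{proof}
Call a line {\em low} or {\em high} if its initial degree is below or above $np$ by more than $(\theta+L^{-1/2})\sigma$. By \eqref{eq:normal}, w.o.p.\ each side has $\Omega(nL^2/\sqrt t)$ lines of each kind. Consider the run on $G$ without caps. By \eqref{eq:path}, among the uncleared lines of a side, low lines have strictly smaller degree than typical ones, and typical lines have strictly smaller degree than high ones.

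Let $i\le r$ be the first round of decoding $G$ in which an end $v$ of $e$ is active and light. Before round $i$, the decoders of $G$ and $G+e$ clear the same lines.

Suppose the run halts in a round $j\le\min(i,r-1)$. Initial degrees are $t+O(\sqrt t\,L^{2/3})$, so by \eqref{eq:path} all lines of the inactive side then have degree at most $t-1$. After round $j$, the extra edges left in $G+e$ all meet a single active line. So round $j+1$ deletes all remaining edges of $G+e$.

Suppose there is no such halt. If $i\le r-1$, then all low lines on the side of $v$ have been cleared by the end of round $i$. Hence $\Omega(n\sqrt t\,L^2)$ edges have been deleted, while \eqref{eq:edges} allows only $O(n\sqrt t\,L)$. Therefore $i=r$, and $v$ is a row. It was heavy in all earlier row rounds, and so were the high rows. As $G$ is decodable, the high rows are light in round $r$. Thus $v$ then has degree at most $t-1$, and round $r$ clears it in $G+e$ as well.
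\end{proof}

\section{The General Error Correction Case}
\label{sec:main}

The two cases combine into our main result. We set $\Lambda_r(p)=n$ for $p>1$.

\begin{theorem}
\label{th:main}
Fix $0<\alpha<1$ and $\eps>0$. The following hold as $n\to\infty$, uniformly in $2\le t\le\alpha n$, in $0\le p\le1$, and in the stated range of $r$.
\begin{itemize}
\item If $1\le r\le n^{1/6-\eps}t^{-1/12}$, then
$$P_r(p)=\exp[-\Lambda_r(p)]+o(1).$$
\item For all $r\ge1$, with $\omega=n^{-1/2+\eps}t^{-1/4}$,
$$\exp[-\Lambda_r(pe^{\omega})]-o(1)\le P_r(p)\le\exp[-\Lambda_r(pe^{-\omega})]+o(1).$$
\end{itemize}
\end{theorem}
\begin{proof}
Both statements become stronger as $\eps$ decreases, so let $\eps<1/10$. By Theorems \ref{th:small} and \ref{th:large}, \eqref{eq:goal} holds for every fixed $\lambda$ and all sequences $r,t$.

For the second statement, take any sequence of parameters, and pass to a subsequence on which $\Lambda_r(pe^\omega)\to\lambda_0\in[0,\infty]$. For every finite $\lambda>\lambda_0$ we eventually have $p\le p_\lambda e^{-\omega}$, and so $P_r(p)\ge e^{-\lambda}-o(1)$. This proves the lower bound. Likewise, if $\Lambda_r(pe^{-\omega})\to\lambda_0$, then eventually $p\ge p_\lambda e^\omega$ for every $0<\lambda<\lambda_0$, which proves the upper bound.

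In the first statement, $r^{-3}t^{-1/2}\ge n^{2\eps}\omega$. For fixed $0<\lambda''<\lambda<\lambda'$, equation \eqref{eq:spacing} then gives $p_{\lambda''}e^\omega\le p_\lambda\le p_{\lambda'}e^{-\omega}$ for large $n$. Hence $P_r(p_\lambda)\to e^{-\lambda}$ for every $\lambda>0$. Monotonicity of $P_r$ and $\Lambda_r$ makes the convergence uniform in $p$.
\end{proof}

For constant $r$ and $t\ge2$, and $np\to0$, we have $ny_{i+1}\sim np\,(ny_i)^t/t!$ and $T(y_i)\sim(ny_i)^{t+1}/(t+1)!$. Therefore
$$\Lambda_r(p)\sim\frac{n(np)^{(t+1)(t^r-1)/(t-1)}}{(t+1)!\,(t!)^{(t+1)(t^{r-1}-1)/(t-1)}},$$
and Theorem \ref{th:main} reduces to the formula of \cite{SSV}.

We next show that the restriction on $r$ is needed.

\begin{lemma}
\label{lem:lip}
If $np=t+O(\sqrt{tL}+L)$, then $|pP_r'(p)|\lesssim1/\omega_0$.
\end{lemma}
\begin{proof}
Let $f$ indicate decodability and $X_e$ the presence of $e$, and write $d_v=d_v(0)$. An edge $e$ is {\em pivotal} if $G-e$ is decodable and $G+e$ is not. The Margulis--Russo formula \cite{Rus} states that $|P_r'(p)|=\sum_e\Pr[e\text{ pivotal}]$.

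In the sub-polynomial case let $\chi\equiv1$. In the polynomial case let $\chi(d)=1$ for $|d-np|\ge\theta\sigma$, let $\chi(d)=0$ for $|d-np|\le(\theta-L^{-1/2})\sigma$, and interpolate linearly. For each line put
$$\zeta_v=\sum_{e\ni v}(X_e-p)\chi(d_v-X_e)=(d_v-np)\chi(d_v)-(1-p)d_v\big(\chi(d_v)-\chi(d_v-1)\big).$$
Since $d_v-X_e$ does not depend on $X_e$, we have $E\zeta_v=0$ and
$$E[f\zeta_v]=-p(1-p)\sum_{e\ni v}E\big[\one\{e\text{ pivotal}\}\chi(d_v-X_e)\big].$$
By Lemma \ref{lem:typical}, applied to $G-e$, the expected number of pivotal edges with $\chi(d_v-X_e)<1$ at both ends is $o(1)$. The $\zeta_v$ on one side are independent. By the Cauchy--Schwarz inequality,
$$p(1-p)|P_r'(p)|\le2\sqrt{nE\zeta_v^2}+o(1).$$
In the sub-polynomial case $E\zeta_v^2\le np\lesssim1$. In the polynomial case $\Pr[\zeta_v\ne0]\lesssim t^{-1/2}$ by \eqref{eq:normal}, and w.o.p.\ $|\zeta_v|\lesssim\sqrt t$. In both cases $E\zeta_v^2\lesssim\sqrt t$, as required.
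\end{proof}

\begin{theorem}
\label{th:width}
Fix $0<\alpha<1$, $0<a<b<1$, and $\eps>0$. Let $2\le t\le\alpha n$ and $r\ge1$ be arbitrary.
\begin{itemize}
\item If $P_r(p')=b$ and $P_r(p'')=a$, then
$$\log(p''/p')=n^{o(1)}\big(r^{-3}t^{-1/2}+n^{-1/2}t^{-1/4}\big).$$
\item If $r\ge n^{1/6+\eps}t^{-1/12}$, then $\sup_p\big|P_r(p)-\exp[-\Lambda_r(p)]\big|\ge1/2-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose constants with $e^{-\lambda}>b$ and $e^{-\lambda'}<a$. Fix any $0<\eps'<1/10$ and put $\omega=n^{\eps'}\omega_0$. By \eqref{eq:goal}, both $p'$ and $p''$ lie in $[p_\lambda e^{-\omega},p_{\lambda'}e^\omega]$. With \eqref{eq:spacing} this gives $\log(p''/p')\lesssim r^{-3}t^{-1/2}+n^{\eps'}\omega_0$.

Lemma \ref{lem:lip} applies on this interval, so $\log(p''/p')\gtrsim\omega_0$. If $r^{-3}t^{-1/2}\ge n^{3\eps'}\omega_0$, then the first part of Theorem \ref{th:main} applies. Together with \eqref{eq:spacing}, it gives $\log(p''/p')\gtrsim r^{-3}t^{-1/2}$. As $\eps'$ is arbitrary, the first statement follows.

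If $r\ge n^{1/6+\eps}t^{-1/12}$, then \eqref{eq:spacing} gives $\log(p_{\lambda'}/p_\lambda)\lesssim n^{-3\eps}\omega_0$ for all fixed $\lambda<\lambda'$. By Lemma \ref{lem:lip}, $P_r(p_\lambda)-P_r(p_{\lambda'})\to0$. But $e^{-\lambda}-e^{-\lambda'}$ can be arbitrarily close to $1$.
\end{proof}

For polynomially large $t$, including the linear case, the recursion can be solved. By Lemma \ref{lem:orbit}(c), the threshold of one round is $np=t-(1+o(1))\sigma\sqrt{2\log n}$. Further rounds move it to the other side of $t$.

\begin{cor}
\label{cor:tower}
Fix $\gamma>0$, $0<\alpha<1$, and a real $\xi\ne0$. Let $n^\gamma\le t\le\alpha n$, and let $r\ge2$ be arbitrary. Let $c>0$ be the unique number for which $r-1$ iterations of $b\mapsto ce^b$ take $0$ to $b^*=\log t+\sqrt{2\log t\log n}$. If
$$np=t+\sqrt{t\Big(1-\frac tn\Big)\Big(\log\frac{t}{2\pi(1-t/n)c^2}+\xi\Big)},$$
then $P_r(p)\to1$ when $\xi<0$, and $P_r(p)\to0$ when $\xi>0$.
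\end{cor}
\begin{proof}
Fix $\lambda$, and put $x_i=x(y_i)$ and $A=t/\sigma$. Lemma \ref{lem:orbit}(c) gives $x_{r-2}>0$ and $x_{r-2}^2\ge\log t-O(\log L)$. Applying \eqref{eq:barrier} with $x(\bar y)=\sqrt{\log t}$ gives $x_0\le\sqrt{\log t}+O(L^{-1/2})$. So $x_i=\sqrt{\log t}+o(1)$ uniformly for $i\le r-2$. Let $b_i=x_0(x_0-x_i)$. By the recursion and \eqref{eq:normal}, uniformly for $i\le r-2$,
$$b_{i+1}=\frac{x_0np_\lambda}\sigma(1-F(y_i))\sim Ax_0\Phi(-x_i)\sim A\varphi(x_i)\sim A\varphi(x_0)e^{b_i}.$$
Moreover $b_0=0$ and $b_{r-1}\sim b^*$. The iterates of $b\mapsto ce^b$ increase with $c$, so $A\varphi(x_0)\sim c$. In other words,
$$x(p_\lambda)^2=\log\frac{A^2}{2\pi c^2}+o(1).$$
For $\omega$ as in Theorem \ref{th:large}, multiplying $p_\lambda$ by $e^{\pm\omega}$ changes the left side by $o(1)$. Since $\lambda$ is arbitrary, that theorem gives the claim.
\end{proof}

Here $c=b^*$ for $r=2$, and $c\sim\log\log n$ for $r=3$. We always have $c>1/e$, since otherwise the iterates never exceed $1$. For any fixed $c>1/e$ they pass $b^*$ after $\log^*n+O(1)$ iterations, where $\log^*$ is the iterated logarithm. Hence $c\to1/e$ as soon as $r-\log^*n\to\infty$. In that limit, apart from the factors $1-t/n$, the threshold matches the first terms of the large-$k$ expansion of the $k$-core threshold of sparse random graphs \cite{PVW}.

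Table \ref{tab:sum} collects the results of Theorems \ref{th:main} and \ref{th:width}.

\begin{table}[h]
\caption{Decoding with $r$ rounds and $2\le t\le\alpha n$ correctable erasures in each row and column}
\label{tab:sum}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Number of rounds & $P_r(p)=\exp[-\Lambda_r(p)]+o(1)$ & Relative width of the transition\\
\hline\hline
$r\le n^{1/6-\eps}t^{-1/12}$ & Holds for all $p$ & $r^{-3}t^{-1/2}n^{o(1)}$\\
\hline
$r\ge n^{1/6+\eps}t^{-1/12}$ & Fails for some $p$ & $n^{-1/2+o(1)}t^{-1/4}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:conc}

For square product codes over the erasure channel with $2\le t\le\alpha n$, a single scalar recursion gives the asymptotic probability of successful decoding for up to $n^{1/6-\eps}t^{-1/12}$ rounds. In this range, more rounds raise the threshold and also sharpen it, by a factor of $r^3n^{o(1)}$. For many more rounds the recursion still locates the threshold, but the relative width stays at $n^{-1/2+o(1)}t^{-1/4}$.

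In the linear case, the first-order analysis of \cite{SSV} shows no benefit from the column code. Corollary \ref{cor:tower} identifies the benefit. The second round raises the tolerable erasure probability by $\Theta(\sqrt{\log n/n})$. Once $r-\log^*n\to\infty$, the threshold is within $o(1/\sqrt{n\log n})$ of that of unlimited decoding.

We have not determined the limiting shape of $P_r$ beyond the range of the formula. The results of \cite{JL08} for sparse cores suggest a normal law. Our errors are additive, so they do not describe the error floor. Finally, the proofs need $t\ge2$ and $t/n$ bounded away from $1$. For $t=1$ we add nothing to \cite{SSV}.

\end{document}
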